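# The Optimal Convergence Time of Quiescent Frequency Control in Power Grids Under Limited Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast distributed frequency control can reach the optimal dispatch when messages are infrequent or lost, and the power grid may be used in their place. We consider deterministic controllers that share a clock, may start in any state, and are *quiescent*: they can hold the grid at rest at the optimum. For the linear swing model with quadratic costs, no such controller can guarantee convergence before the delivered messages form a connected graph, with their direction and order ignored. If the grid is known and frequency is measured exactly, one controller meets this bound, up to an arbitrarily short time, for every pattern of losses and delays. Thus, one round of real-valued messages is necessary and sufficient on every connected network.

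Next, we let each link carry finitely many bits every $T$ seconds. Under the same assumptions, the optimal convergence time equals, within one round, the time needed to test whether the nodes hold the same number. For accuracy $\varepsilon\to0$ it is $(1+o(1))(T/\kappa)\log_2(1/\varepsilon)$, where $\kappa$ is the undirected minimum cut in bits per round. Finally, we treat unknown grids with known settling bounds, including sinusoidal flows near an operating point, and sensor errors of order $\varepsilon^2$. There, accuracy $\varepsilon$ is reached $O(\log(1/\varepsilon))$ seconds after the messages form a connected graph.

## I. Introduction

A frequency controller must restore the nominal frequency and share the load at minimum cost. In a distributed scheme, each node has two sources of information.

1. **The power grid.** Frequency and power flows are always available. However, a balanced grid can look the same whether or not its dispatch is optimal.
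2. **The communication network.** Messages reveal the marginal costs of other nodes, but they are sent at discrete times, have finite length, and can be lost.

In [2] and [3], the authors combine the two sources through consensus on marginal costs. In [4], a primal-dual controller also enforces line limits. Stability has since been established under delays and switching topologies [5], interruptions [6], directed communication [7], and arbitrary constant delays [8]. Without communication, the controller in [9] accepts a frequency error, and the one in [10] trades cost against convergence time.

In [1], Parandehgheibi, Turitsyn and Modiano propose using the dynamics of the grid in place of missing messages. They obtain an optimal equilibrium after a single link failure, and report by simulation that the same idea helps under multiple failures and long message intervals. This raises the question of how much of the communication network the grid can replace. The works above analyze particular controllers. We know of no earlier result that gives the best convergence time over a general class of controllers.

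In this paper, we answer the question for deterministic quiescent controllers with a common clock and arbitrary initial states. *Messages are needed to verify that the marginal costs agree, and the grid can do everything else.* For a known linear grid with exact measurements, we prove two results.

- With real-valued messages, the optimal convergence time is the time until the delivered messages form a connected undirected graph. No message is relayed or acknowledged, so the diameter and the spectral gap play no role.
- With finite messages, the optimal number of rounds is within one of the number needed for multiparty equality testing.

We then give an approximate controller that needs only bounds on the grid and tolerates small sensor errors.

Several tools are borrowed. Signaling through the plant is classical [11], and frequency is used as a common measurement of imbalance in [12]. Waiting for local frequencies to agree appears in [10]. Our finite-time filter follows [13], and local checking followed by a global reset comes from self-stabilization [14]. Equality testing on networks is studied in [15] and [16], whose cut-and-paste argument we adapt. It is used for lower bounds in optimization in [17]. The codes that attain the minimum cut are a translation of the construction of Vrana and Christandl [18], and we do not claim them as a contribution.

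Section II gives the model and Section III the lower bounds. Section IV describes the control, which Sections V and VI apply to link failures and discrete-time communication. Section VII treats unknown grids, and Section VIII concludes.

## II. System Model

The power grid is a connected graph on $n\ge2$ nodes. As in [1], its dynamics are

$$
M_i\dot\omega_i=-D_i\omega_i+p_i+u_i-\sum_j f_{ij},\qquad f_{ij}=B_{ij}(\theta_i-\theta_j),\qquad \dot\theta_i=\omega_i .\tag{1}
$$

The inertias $M_i$, droop coefficients $D_i$ and line susceptances $B_{ij}$ are positive. The unadjustable power $p_i$ is constant, and $u_i$ is the control. The grid state $\xi$ consists of the $n$ frequencies and $n-1$ angle differences.

The objective is to minimize $\sum_i\frac12C_iu_i^2$ subject to power balance, where $C_i>0$. Let $D=\sum_iD_i$ and $H=\sum_i1/C_i$, and call $z_i=C_iu_i$ the *price* at node $i$. At the optimum $u^*$, every price equals

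$$
\lambda^*=-\frac1H\sum_ip_i .
$$

We normalize the admissible loads by $|C_ip_i|\le1$, so that $\lambda^*\in[-1,1]$. The error is $e(t)=\max_i|z_i(t)-\lambda^*|$.

**Communication.** A *delivery* consists of a sender, a receiver, a sending time and an arrival time. A *pattern* is a set of deliveries, of which finitely many are sent in any bounded interval. It does not depend on the control. Lost messages are absent from the pattern.

Given a starting time $t_0\ge0$, join two nodes once a message sent at or after $t_0$ has been delivered between them, in either direction. The *connection time* $\tau$ is the first time at which this graph is connected. It is infinite if this never happens.

**Controllers.** Each node has a state in an arbitrary set. The state evolves deterministically and causally from the time, the node's measurements and its received messages. It determines $u_i$ and the outgoing messages. We assume that the closed loop has a unique solution from each initial state.

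In the lower bounds, a node may measure its own $p_i$ and all of $\xi$, and may know the parameters and the pattern. As in [1], absolute angles are not measured. Our controllers measure only the local frequency, except in Corollary 2.

A controller is *quiescent* if, for every admissible load, the closed loop has a solution with $\omega\equiv0$ and $u\equiv u^*$ for all $t\ge0$. We call this a *rest solution*. Internal states and messages may keep changing along it. Any controller that has the optimum as an equilibrium is quiescent, including those in [1]–[3].

**Convergence time.** The initial state at $t_0$ consists of the grid state, the node states, and the contents of the messages in transit. It is arbitrary, as in the definition of global stability. This accounts for restarts and for earlier faults in sensors or messages.

The convergence time $t^*(\varepsilon)$ is the least nonnegative number such that $e(t)\le\varepsilon$ for all $t>t_0+t^*(\varepsilon)$, all admissible loads and all initial states. Throughout, $0<\varepsilon<1$.

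## III. Limits of Distributed Control

Fix a pattern and a quiescent controller. For $\lambda\in[-1,1]$, let $R_\lambda$ be a rest solution for the load $p_i=-\lambda/C_i$. Along it, $p+u=0$ and $\omega=0$, so $\xi=0$. Thus, all these solutions have the same grid state.

**Lemma 1.** *Assign a price $\lambda_i\in[-1,1]$ to each node. Suppose that every delivery from $i$ to $j$ that is sent and received in $[t_0,t_1)$ has the same content in $R_{\lambda_i}$ and in $R_{\lambda_j}$. Then, for some admissible load and initial state, $z_i\equiv\lambda_i$ on $[t_0,t_1)$ for all $i$.*

*Proof.* Take $p_i=-\lambda_i/C_i$ and $\xi(t_0)=0$. Start node $i$ in its state from $R_{\lambda_i}$. Give each message in transit to node $j$ the content it has in $R_{\lambda_j}$.

Consider the trajectory on which $\xi\equiv0$ and each node $i$ behaves as in $R_{\lambda_i}$. It satisfies (1), because $p+u=0$. Until $t_1$, each node has exactly the measurements and messages of its own rest solution, so the trajectory also satisfies every control rule. By uniqueness, it is the solution. ∎

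### A. Impact of Communication Link Failures

**Theorem 1.** *For every pattern and every quiescent controller, $t^*(\varepsilon)\ge\tau-t_0$.*

*Proof.* The deliveries sent and received in $[t_0,\tau)$ form a disconnected graph. Let $S$ be one of its components. Set $\lambda_i=1$ on $S$ and $\lambda_i=-1$ elsewhere. Lemma 1 gives $e(t)\ge1$ on $[t_0,\tau)$. ∎

### B. Impact of Discrete-Time Communication

Suppose that a fixed set of directed links delivers messages without delay at the times $KT$, $K=0,1,\dots$. These are the links that have not failed. We assume that they form a connected graph when directions are ignored. Let $t_{\rm opt}(\varepsilon)$ be the infimum of $\sup_{t_0}t^*(\varepsilon)$ over all quiescent controllers. By Theorem 1, $t_{\rm opt}(\varepsilon)\ge T$.

Consensus can be far from this bound. Consider the sampled control studied in [1],

$$
\dot z_i=-\omega_i-C_i\sum_{j\sim i}\big(z_i(t)-z_j(KT)\big),
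$$

on a large ring of identical nodes with $p=0$. If the prices sum to zero, each price relaxes between messages to the mean of its neighbors' held values. As $T\to\infty$, one round therefore multiplies the profile $z_i=\cos(2\pi i/n)$ by $\cos(2\pi/n)$. About $n^2\ln(1/\varepsilon)/(2\pi^2)$ rounds are needed.

Next, let link $\ell$ carry $b_\ell\ge1$ bits per round. A *$k$-round equality code of size $N$* is a family of maps

$$
m_\ell:\{1,\dots,N\}\to\{0,1\}^{kb_\ell}
$$

with the following property. If each node $i$ holds a word $w_i$, and $m_\ell(w_i)=m_\ell(w_j)$ on every link $\ell=(i,j)$, then all the $w_i$ are equal. Let $k(N)$ be the least $k$ for which such a code exists.

**Theorem 2.** *With finite messages, $t_{\rm opt}(\varepsilon)\ge Tk(N)$, where $N=\lceil1/\varepsilon\rceil$.*

*Proof.* Take $N$ equally spaced prices from $-1$ to $1$. Their spacing exceeds $2\varepsilon$. Let $k=k(N)-1\ge0$. Define $m_\ell(w)$ as the bits carried by link $\ell$ at times $T,\dots,kT$ in the rest solution for the $w$-th price.

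These maps are not an equality code. Hence some nonconstant assignment of words agrees on every link. By Lemma 1, for any $t_0\in(0,T)$, the corresponding prices persist on $[t_0,(k+1)T)$. Two of them differ by more than $2\varepsilon$, so $e(t)>\varepsilon$ on that interval. Letting $t_0\to0$ proves the bound. ∎

## IV. Control through the Power Grid

In Sections IV–VI, the grid parameters and $H$ are known, and measurements are exact. We first show that each node can read the total imbalance $s=\sum_j(p_j+u_j)$ from its own frequency.

**Lemma 2.** *For every $\delta>0$, there is a fixed linear combination of $2n$ samples of $\omega_i$ in $[t,t+\delta)$ that equals $s$ whenever $u$ is constant on that interval. This holds for every node and every grid state.*

*Proof.* Write (1) as $\dot\xi=A\xi+E(p+u)$. With zero input, the energy

$$
\tfrac12\sum_iM_i\omega_i^2+\tfrac12\sum_{(i,j)}B_{ij}(\theta_i-\theta_j)^2
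$$

has derivative $-\sum_iD_i\omega_i^2$. Since $\omega\equiv0$ forces $\xi=0$, LaSalle's principle shows that $A$ is Hurwitz. For a constant input, every frequency in the steady state $\xi_\infty$ equals $s/D$.

Let $\delta'=\delta/(2n)$, and let $\chi(v)=\sum_{l=0}^{2n-1}\chi_lv^l$ be the characteristic polynomial of $e^{A\delta'}$. Then $\chi(1)\ne0$. By the Cayley–Hamilton theorem, $\sum_l\chi_l\big(\xi(t+l\delta')-\xi_\infty\big)=0$. Therefore,

$$
s=\frac{D}{\chi(1)}\sum_{l=0}^{2n-1}\chi_l\,\omega_i(t+l\delta').\qquad∎
$$

### A. Control Rule

Fix a frame length $h>0$ and a probe size $a>0$. Both may be arbitrarily small. The clock divides time into frames, each with three equal slots.

Node $i$ stores a set point $x_i\in[-1,1]$ and a flag. At the start of a frame, it copies the flag into a bit $\beta_i$ and clears the flag. Let $s_1,s_2,s_3$ be its readings of the imbalance in the three slots.

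1. In slot 1, it applies $z_i=x_i$.
2. In slot 2, it applies $z_i=x_i+a\beta_i$. It calls the frame *active* if $s_1\ne0$ or $s_2\ne s_1$.
3. In slot 3, it applies $z_i=(1+a)x_i$ if the frame is active, and $z_i=x_i$ otherwise.

At the end of an active frame, it sets

$$
x_i\leftarrow\frac1H\Big(\frac{s_3-s_1}{a}-s_1\Big),\tag{2}
$$

clipped to $[-1,1]$.

The flag is set whenever (2) changes $x_i$, and whenever a received message fails a *test* specified below. At a frame boundary, the update comes first, then the copying of the flag, and then any messages.

### B. Optimality

Call a frame *complete* if it starts after $t_0$. Nothing is assumed about the readings stored in the frame that contains $t_0$.

**Lemma 3.** *Every complete active frame ends with $x_i=\lambda^*$ at all nodes. Moreover, for any $t_c\ge t_0$, one of the following holds.*

*(a) A complete active frame ends by time $t_c+2h$.*

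*(b) No frame starting in $(t_0,t_c+h]$ is active. The vector $x$ is constant on $[t_0,t_c+h]$, it satisfies $H^{-1}\sum_jx_j/C_j=\lambda^*$, and no test fails in $[t_0,t_c]$.*

*Proof.* In a complete frame, Lemma 2 gives all nodes the same readings, with

$$
s_1=\sum_jx_j/C_j-H\lambda^*,\qquad s_2-s_1=a\sum_j\beta_j/C_j .
$$

The nodes therefore agree on whether the frame is active. It is active exactly when power is unbalanced or some $\beta_j=1$. In that case $s_3-s_1=a\sum_jx_j/C_j$, and (2) returns $\lambda^*$.

If a frame starting in $(t_0,t_c+h]$ is active, (a) holds. Otherwise, no flag is copied at any of these starts. Hence no set point changed at the first of them, and none changes in the inactive frames that follow. No test failed in $[t_0,t_c]$, since its flag would have been copied within time $h$. Finally, $s_1=0$ gives the stated average. ∎

Making every frame active would remove the need for messages, but would probe the grid forever. Messages are what allow the probing to stop.

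## V. Control under Communication Link Failures

Let each message contain the sender's set point. It passes the test if it equals the receiver's current set point. This controller does not know the pattern. It is quiescent, since no frame is active when all set points and messages equal $\lambda^*$ and the flags are clear.

**Theorem 3.** *For every pattern with finite $\tau$, every admissible load and every initial state, $x_i=\lambda^*$ and $e(t)\le a$ for $t\ge\tau+2h$. After a finite time $u=u^*$, and hence $\omega\to0$. If messages have no delay, $u=u^*$ for $t\ge\tau+3h$.*

*Proof.* Apply Lemma 3 with $t_c=\tau$. In case (a), all set points equal $\lambda^*$ by time $\tau+2h$. In case (b), the set points have been constant since $t_0$ and have passed the test along a connected graph. They are therefore equal, and their weighted average is $\lambda^*$.

Later frames leave the set points unchanged, and the probes satisfy $|z_i-x_i|\le a$. Only finitely many messages carry other values, so only finitely many frames are active. Without delays, the only frame that can be active after the first complete active frame is the next one. ∎

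Taking $a\le\varepsilon$, Theorems 1 and 3 show that this one controller is within $2h$ of the best convergence time on every pattern. This includes comparison with quiescent controllers designed for that pattern.

**Corollary 1.** *If the set points agree at $t_0$, they equal $\lambda^*$ from $t_0+2h$ onward, even if no message is delivered. In particular, a load step that finds the controller at rest is dispatched optimally under any number of link failures.*

*Proof.* Apply Lemma 3 with $t_c=t_0$. ∎

The connection time also governs constrained dispatch.

**Corollary 2.** *Let $\Phi(p)$ be the optimal dispatch for known, strictly convex, differentiable costs with finite generator limits and positive line limits. Admit all feasible loads. Let each node measure its own $p_i$, and let messages be vectors delivered without delay.*

*(i) A quiescent controller achieves $u=\Phi(p)$ for $t\ge\tau+3h$ on every pattern. The limits are not enforced before that time.*

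*(ii) Suppose that two different prices each leave all generators strictly within their limits. Then every quiescent controller has a solution that stays at a nonoptimal dispatch until $\tau$.*

*Proof.* For (i), replace $x_i$ by a copy $\hat p^{\,i}$ of the load vector, and let node $i$ apply $\Phi_i(\hat p^{\,i})$ plus its probes. Messages compare copies. A node also sets its flag whenever $\hat p^{\,i}_i\ne p_i$. Replace slot 3 by $n$ slots. In an active frame, node $j$ adds $ap_j$ to its power in the $j$-th of them, so every node learns $p$. If no frame is active, the copies agree and each coordinate has been checked by its owner. The proofs of Lemma 3 and Theorem 3 now apply.

For (ii), take for each of the two prices the load that every generator serves locally at that price. Both optima have zero flows. Splice their rest solutions as in Theorem 1. The resulting dispatch has unequal marginal costs and no binding limit, so it is not optimal. ∎

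## VI. Control with Discrete-Time Communication

We return to quadratic costs and the periodic messages of Section III-B.

### A. Real-Valued Messages

**Corollary 3.** *With real-valued messages, $t_{\rm opt}(\varepsilon)=T$ on every connected network. If the costs and a spanning tree of working links are known, then for any $h<T$ a linear periodic controller achieves $u=u^*$ within time $T+h$ and makes the optimum exponentially stable.*

*Proof.* The first claim follows from Theorems 1 and 3.

For the second, let $x_i$ range over $\mathbb R$ and let $u_i=x_i/C_i$ apart from the probes. At time $KT$, the receiver of each tree link $(i,j)$ stores $x_i-x_j$. Divide $[KT,KT+h)$ into $n$ slots. In the first, all nodes read $s$. In each other slot, one stored difference is added to its receiver's power. By Lemma 2, every node learns all differences along the tree, and hence all $x_i-x_j$. It then sets

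$$
x_i\leftarrow x_i-\frac1H\sum_j\frac{x_i-x_j}{C_j}-\frac sH=\lambda^* .
$$

All later probes vanish. The error dynamics are finite-dimensional, linear and periodic, and all their solutions tend to zero. They are therefore exponentially stable. ∎

### B. Finite Messages

Let $\kappa$ be the minimum, over nonempty proper node sets $S$, of the total $b_\ell$ on links with exactly one end in $S$. Links in both directions are counted.

**Theorem 4.** *For a known grid (1) with exact measurements, a known connected communication network, and $N=\lceil1/\varepsilon\rceil$,*

$$
Tk(N)\le t_{\rm opt}(\varepsilon)\le T\big(k(N)+1\big).\tag{3}
$$

*Consequently, as $\varepsilon\to0$,*

$$
t_{\rm opt}(\varepsilon)=\frac T\kappa\log_2\frac1\varepsilon+O\Big(T\sqrt{\log(1/\varepsilon)}\Big),\tag{4}
$$

*with a constant that depends only on the communication network. The controllers giving the upper bound also ensure $\omega\to0$.*

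*Proof.* The lower bound is Theorem 2. For the upper bound, divide $[-1,1]$ into $2N$ intervals of length $1/N\le\varepsilon$. Let $w_i$ be the index of the interval containing $x_i$. One additional round can compare one additional bit on every link, so there is a code of size $2N$ with $k=k(N)+1$ rounds.

Split each $m_\ell(w)$ into $k$ blocks of $b_\ell$ bits. At time $KT$, link $\ell=(i,j)$ carries block $K\bmod k$ of $m_\ell(w_i)$. Node $j$ tests it against the same block of $m_\ell(w_j)$. Take $a\le\varepsilon$. Equal set points pass all tests, so the controller is quiescent.

Apply Lemma 3 with $t_c=t_0+kT$. In case (a), $e(t)\le\varepsilon$ from $t_c+2h$ onward, and the probes stop within one more frame.

In case (b), all $k$ blocks have passed, so the words $w_i$ are equal. The set points and their weighted average $\lambda^*$ lie in one interval. No later test fails and power is balanced, so no later frame is active. Thus $e(t)\le\varepsilon$ and $\omega\to0$.

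Letting $h\to0$ gives (3). Equation (4) follows from Lemma 4 in Appendix A. ∎

The remainder in (4) cannot in general be reduced to $O(T)$. On a triangle of one-bit links, regard the possible messages on each link as vertices, and each word as a triangle on its three messages. The code property says that every edge of this graph lies in exactly one triangle. By the Ruzsa–Szemerédi theorem [21], such a graph on $v$ vertices has $o(v^2)$ edges. Hence $N=o(4^{k(N)})$, and $t_{\rm opt}/T-\frac12\log_2(1/\varepsilon)\to\infty$. The relation between these graphs and equality testing is used in [16].

## VII. Control for an Unknown Grid

Lemma 2 relies on an exact model and exact measurements. In this section, the nodes instead wait for the frequency to settle. Let $\gamma_i=1/(C_iD)$ and $\gamma=\sum_i\gamma_i$.

**Assumption 1.** There are known constants $\alpha>0$ and $\Gamma\ge2$, with $\gamma_i\ge1/\Gamma$ and $\gamma\le\Gamma$, and a set $X$ of grid states of diameter at most $\Gamma$. For every admissible load, the following hold.

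1. The set $X$ is invariant under piecewise constant prices $z\in[-3,3]^n$.
2. Each constant $z$ in this range has a steady state $\xi_\infty(z)\in X$, which is $\Gamma$-Lipschitz in $z$. All its frequencies equal $\sigma(z)=\sum_j\gamma_j(z_j-\lambda^*)$.
3. For constant $z$ and $\xi(0)\in X$, we have $\|\xi(t)-\xi_\infty\|\le\Gamma e^{-\alpha t}\|\xi(0)-\xi_\infty\|$.

Model (1) has these properties, with $X$ any sufficiently large sublevel set of a quadratic Lyapunov function.

They also hold for flows $B_{ij}\sin(\theta_i-\theta_j)$ near an operating point whose line angles are below $\pi/2$, provided the power ranges $1/C_i$ are small enough. Here $p$ and $u$ are deviations from that point. Indeed, the Jacobian there is Hurwitz, so the dynamics contract on a small Lyapunov ellipsoid, which is invariant under small inputs. The lower bounds of Section III still apply to rest solutions in $X$, because the steady state depends only on $p+u$.

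The control uses the constants

$$
\rho=\frac{\varepsilon}{16\Gamma^2},\qquad \eta=\frac{\rho^2}{600\Gamma^3},\qquad \delta=\frac1\alpha\ln\frac{\Gamma^2}{\eta}.
$$

Node $i$ stores $x_i\in[-2,2]$, a label $w_i\in\rho\mathbb Z\cap[-\frac32,\frac32]$, and a flag. Messages carry labels. The flag is set when a received label differs from $w_i$, when $w_i$ changes, or when $|x_i-w_i|>2\rho$. It is copied into $\beta_i$ as before.

A frame has five slots of length $\delta$. Let $y_1,\dots,y_5$ be the node's frequency readings at the ends of the slots.

1. In slots 1 and 2, node $i$ applies $z_i=x_i$ and $z_i=x_i+\rho\beta_i$. The frame is active if $y_2-y_1>\rho/(2\Gamma)$.
2. In an inactive frame, it applies $z_i=x_i$ in the remaining slots. At the end, node 1 alone sets $x_1\leftarrow x_1-y_1/\Gamma$, clipped to $[-2,2]$.
3. In an active frame, it applies $(1+\rho)x_i$ in slot 3 and $x_i+\rho$ in slot 4. It computes
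$$
\hat x_i=\frac{y_3-(1+\rho)y_1}{y_4-y_1},\tag{5}
$$
clipped to $[-1,1]$, and takes $\hat x_i=0$ if the denominator vanishes.
4. In an active frame, node 1 chooses its old label if $|\hat x_1-w_1|\le3\rho/4$, and otherwise the label nearest to $\hat x_1$. In slot 5, all nodes apply $x_i$, and node 1 adds $\rho$ if its choice is an odd multiple of $\rho$. The others read this parity by comparing $y_5-y_1$ with $\rho/(2\Gamma)$. Each chooses the label of that parity nearest to $\hat x_i$.
5. At the end of an active frame, each node adopts its chosen label and sets $x_i\leftarrow\hat x_i$.

**Theorem 5.** *Let Assumption 1 hold, and let every frequency reading have error at most $\eta$. For every pattern, admissible load and initial state with $\xi(t_0)\in X$,*

$$
e(t)\le\varepsilon\quad\text{for all }\ t\ge\tau+15\delta=\tau+O\big(\alpha^{-1}\log(\Gamma/\varepsilon)\big).
$$

*Only finitely many frames are active. With exact readings, the controller is quiescent and $\omega\to0$.*

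*With finite periodic messages, labels are compared as in Theorem 4. The same conclusions then hold with $\tau$ replaced by $t_0+Tk\big(\lceil48\Gamma^2/\varepsilon\rceil+1\big)$.*

*Proof.* See Appendix B. ∎

The time added to $\tau$ does not depend on the communication network or on the message interval.

## VIII. Conclusion

We found the best worst-case convergence time of deterministic quiescent frequency control, for a known linear grid with exact measurements and a common clock. With real-valued messages, it is the time until the deliveries form a connected graph. With finite periodic messages, it is within one round of the time needed to test equality, and its leading term is set by the undirected minimum cut.

We also gave a controller that needs only settling bounds and tolerates small sensor errors. It reaches an approximate optimum, and for sinusoidal flows its guarantee is local. Randomized controllers and unsynchronized clocks are not covered by these results.

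## Appendix A: Length of Equality Codes

We use the following result [18, Theorem 3], which rests on [19]. *A connected multigraph with $m$ edges and edge connectivity $\kappa$ admits vectors $c_\ell\in\mathbb Z^{m-\kappa}$, one per edge, such that any $m-\kappa$ of them are linearly independent, and edges without a common endpoint have orthogonal vectors.*

The proof below combines the quadratic form of [18] with the pigeonhole step of [20].

**Lemma 4.** $\kappa^{-1}\log_2N\le k(N)\le\kappa^{-1}\log_2N+O(\sqrt{\log N})$.

*Proof.* If $2^{\kappa k}<N$, two words give the same messages across a minimum cut. Assigning one to each side violates the code property.

For the upper bound, replace each link by $b_\ell$ parallel one-bit links, and take the vectors above. Given $k$, let $r=\lfloor\sqrt k\rfloor$ and $d=\lfloor k/r\rfloor$. Define

$$
Y=\Big\{y\in\mathbb Z^m:\ \sum_\ell y_\ell c_\ell=0,\quad |y_\ell|<2^{r-1}\text{ for all }\ell\Big\}.
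$$

The integer solutions of the equation form a lattice of rank $\kappa$, so $|Y|=\Omega(2^{\kappa r})$. For a word $w=(y^1,\dots,y^d)\in Y^d$, link $\ell$ carries $(y^1_\ell,\dots,y^d_\ell)$. This takes at most $k$ bits.

Every nonzero term in the expansion of $\|\sum_\ell y_\ell c_\ell\|^2$ involves links with a common endpoint. Assigning each term to such an endpoint gives

$$
\Big\|\sum_\ell y_\ell c_\ell\Big\|^2=\sum_iQ_i(y),
$$

where $Q_i$ has integer coefficients and involves only links at node $i$. Put $F_i(w)=\sum_{l=1}^dQ_i(y^l)$. Each $F_i$ takes $O(d4^r)$ values on $Y^d$. Hence there is a set $W\subseteq Y^d$ on which all the $F_i$ are constant, with

$$
\log_2|W|\ge\kappa rd-O(d+r)=\kappa k-O(\sqrt k).
$$

Suppose that words $w_i\in W$ agree on every link. Let $v=(v^1,\dots,v^d)$ be the array of agreed values. Then

$$
\sum_l\Big\|\sum_\ell v^l_\ell c_\ell\Big\|^2=\sum_iF_i(v)=\sum_iF_i(w_i)=\sum_iF_i(w_1)=0 .
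$$

Thus, each of the $d$ vectors in $v-w_i$ is a linear relation among the $c_\ell$. It vanishes on the links at node $i$, of which there are at least $\kappa$. Linear independence gives $v=w_i$ for every $i$. So $W$ is an equality code, and the bound follows. ∎

## Appendix B: Proof of Theorem 5

Let $h=5\delta$. All applied prices lie in $[-3,3]$, so the grid stays in $X$. In a complete frame, the transient at the end of a slot is at most $\Gamma^2e^{-\alpha\delta}=\eta$. Every reading is therefore within $2\eta$ of $\sigma(z)$.

Since $4\eta<\rho/(2\Gamma)$ and $\gamma_i\ge1/\Gamma$, every node calls a complete frame active exactly when some $\beta_j=1$. For the same reason, all nodes read the parity correctly.

**Step 1: An active frame.** Without errors, the numerator and denominator of (5) are $\rho\gamma\lambda^*$ and $\rho\gamma$. Their errors are at most $6\eta$ and $4\eta$. Hence, in a complete active frame,

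$$
|\hat x_i-\lambda^*|\le\frac{10\eta}{\rho/\Gamma-4\eta}\le\frac{20\Gamma\eta}{\rho}=\frac{\rho}{30\Gamma^2}=:\nu .
$$

The label $w$ chosen by node 1 satisfies $|\hat x_i-w|\le3\rho/4+2\nu<\rho$. Labels of the same parity are $2\rho$ apart, so every node chooses $w$.

**Step 2: After an active frame.** At the end of such a frame, $|\sigma(x)|\le\Gamma\nu$. Let $\mu=\gamma_1/\Gamma\in(0,1]$. Before clipping, an inactive frame changes $\sigma=\sigma(x)$ to $\sigma'=\sigma-\mu y_1$, where $y_1$ is the reading of node 1. Thus,

$$
|\sigma'|\le(1-\mu)|\sigma|+2\mu\eta .
$$

Since $2\eta\le\Gamma\nu$, the bound $|\sigma|\le\Gamma\nu$ persists. Only $x_1$ moves, and it stays within $2\Gamma\nu/\gamma_1\le2\Gamma^2\nu$ of $\hat x_1$. By induction, it is never clipped.

Step 1 applies again at each later active frame. Hence, after the first complete active frame, the labels always agree and

$$
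|x_i-\lambda^*|\le3\Gamma^2\nu=\rho/10,\qquad |x_i-w_i|<\rho .
$$

Probes have size at most $2\rho$, so $e(t)\le\varepsilon$ from then on. This proves the time bound if any frame starting in $(t_0,\tau+2h]$ is active.

**Step 3: No early active frame.** Suppose that none of these frames is active. As in Lemma 3, the labels have been constant since $t_0$ and have passed all tests up to $\tau$. They therefore have a common value $w$.

The first two complete frames are inactive, so $|x_i-w|\le2\rho$ at the start of both. The update between them was not clipped, because $|w|+2\rho<2$. It follows that $|y_1|\le4\Gamma\rho$ at node 1, and so $|\sigma(x)|\le4\Gamma\rho+2\eta$ in the first frame. Since $\sigma(x)/\gamma+\lambda^*$ is a weighted average of the $x_i$,

$$
|w-\lambda^*|\le2\rho+\Gamma(4\Gamma\rho+2\eta)\le6\Gamma^2\rho .
$$

As long as frames remain inactive, $|x_i-\lambda^*|\le7\Gamma^2\rho$. The last update before an active frame moves $x_1$ by at most $(7\Gamma^3\rho+2\eta)/\Gamma\le8\Gamma^2\rho$. During that active frame,

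$$
e(t)\le15\Gamma^2\rho+2\rho\le\varepsilon ,
$$

and Step 2 applies afterward. This proves the time bound in the remaining case.

With finite messages, there are at most $3/\rho+1=48\Gamma^2/\varepsilon+1$ labels. One full period of the code shows that they are equal, and the rest of the argument is unchanged.

**Step 4: The probes stop.** If node 1 changes its label in a complete frame, the new label is within $\rho/2$ of $\hat x_1$. All later estimates are within $\rho/2+2\nu<3\rho/4$ of it, so it never changes again. Labels therefore change only finitely often, and only finitely many messages carry old labels. By Step 2, nothing else sets a flag after the first complete active frame. Hence only finitely many frames are active.

**Step 5: Frequency restoration.** Let the readings be exact. Taking $x_i=\lambda^*$, a common nearest label, clear flags and $\xi=\xi_\infty(x)$ gives a rest solution. Thus, the controller is quiescent.

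On any solution, all frames are eventually inactive, and no clipping occurs then. Let $\sigma_l$ and $\zeta_l$ be the values of $\sigma(x)$ and $\|\xi-\xi_\infty(x)\|$ at the start of frame $l$. Put $q=\Gamma e^{-\alpha\delta}<1/4$. The reading of node 1 is within $q\zeta_l$ of $\sigma_l$, and its update moves $\xi_\infty$ by at most the magnitude of that reading. Therefore,

$$
|\sigma_{l+1}|\le(1-\mu)|\sigma_l|+\mu q\zeta_l,\qquad \zeta_{l+1}\le|\sigma_l|+2q\zeta_l .
$$

In each frame, $\max\{|\sigma_l|,\zeta_l/2\}$ is multiplied by at most $\max\{1-\mu+2\mu q,\ \tfrac12+2q\}<1$. Since $|\omega_i|\le|\sigma_l|+\Gamma\zeta_l$ throughout frame $l$, we conclude that $\omega\to0$. ∎
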